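# The Largest Minor Information Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Capacity bounds for regularized function expansions usually pass through the spectrum of the design matrix, which can overestimate entropy numbers by a power of the sample size. We show that the largest minors of this matrix bound the entropy numbers from both sides, for every sample and at every index. For $m$ observations and $n$ basis functions, the two bounds differ by a factor of order $\sqrt{\log m}$ under weight decay and in regularization networks, and of order $\log n\sqrt{\log m/\log\log n}$ under sparsity regularization. Both factors are optimal for $n\le m\le e^{\sqrt n}$. We also identify, up to a constant, the best bound obtainable from the spectrum alone.

## 1 INTRODUCTION

Observed entropy numbers measure the capacity of a model on the given sample. To compare models by them, one needs an estimate that is accurate for each individual design matrix.

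Smola, Shawe-Taylor, Schölkopf and Williamson [23] bounded these numbers in terms of singular values. Other estimates use kernel eigenvalues [24], norms of rows or entries [4, 5, 25], or factorization norms and VC dimension [2]. The fat shattering dimension gives two-sided estimates [1, 21], but with a logarithmic loss in the *index* of the entropy number. This is costly when entropy numbers decay quickly. For Euclidean constraints, close relations between volumes and entropy numbers are classical [5, 18].

We replace the spectral bound of [23] by a two-sided determinant bound with no loss in the index, and we find the exact order of the remaining gap. The Euclidean case needs only classical tools. The main new case is sparsity regularization.

Its closest precedent is the determinant bound for hereditary discrepancy [13], where the gap is $\sqrt{\log m\log n}$ [8, 11, 14]. From that field we borrow the control of partial colourings by minors [8] and sparsification by repeated colouring [6, 19]. For matrices with bounded minors, these ideas lead to the factor $\log n\sqrt{\log m}$. Lemmas 3 and 4 bring it down to the optimal one.

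## 2 FUNCTION EXPANSIONS

Let $f=\sum_{j=1}^n\alpha_jf_j$, and let $F_{ij}=f_j(x_i)$ be the $m\times n$ design matrix. Write $B_p^n$ for the unit ball of $\ell_p^n$. After scaling, the values that a regularized model can take on the sample form the set
$$K=FB_p^n,\qquad p\in\{1,2\}.$$
Weight decay is $p=2$ and sparsity regularization is $p=1$. A regularization network with positive definite penalty matrix $Q$ is the case $p=2$ for the matrix $FQ^{-1/2}$.

A *cube of radius $\epsilon$* is a closed $\ell_\infty$ ball with arbitrary centre. Let $\mathcal N(K,\epsilon)$ be the least number of such cubes covering $K$, and put
$$e_l(K)=\inf\{\epsilon:\mathcal N(K,\epsilon)\le2^l\},\qquad l=0,1,\dots$$
Requiring centres in $K$ changes $e_l$ by at most a factor 2.

A subscript $I$ restricts a vector or set to the coordinates in $I$, and a matrix to the rows in $I$. The Euclidean norm is $|\cdot|$. The letters $C,c$ denote positive absolute constants that may change from line to line. Logarithms are natural, and
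$$a=\log(n+8),\qquad b=\log(m+8),\qquad L_2=\sqrt b,\qquad L_1=a\sqrt{b/\log a}\ \ge\sqrt{ab}.$$

## 3 FROM THE SPECTRUM TO MINORS

Let $\Sigma$ be the diagonal matrix of the nonzero singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $F$, and let $\xi(m,l)=(l^{-1}\log(1+m/l))^{1/2}$. The factorization in [23, Proposition 4] gives
$$
\begin{aligned}
e_{l_1+l_2}(FB_2^n)&\le C\,\xi(m,l_1)\,e_{l_2}(\Sigma:\ell_2\to\ell_2),\\
e_{l_1+l_2+l_3}(FB_1^n)&\le C\,\xi(m,l_1)\,e_{l_2}(\Sigma:\ell_2\to\ell_2)\,\xi(n,l_3),
\end{aligned}\tag{1}
$$
where the entropy numbers on the right are Euclidean.

These bounds have no converse. Repeating every observation $N$ times multiplies the singular values by $\sqrt N$ and leaves $e_l(K)$ unchanged. The reason is that the symmetric functions of the $\sigma_j^2$ add up *all* squared minors of $F$. We shall keep only the largest.

For compact $A\subset\mathbb R^m$, let $V_j(A)$ be the maximum of $|\det Y_I|$ over $|I|=j$ and over $m\times j$ matrices $Y$ with columns in $A$. Set $V_0=1$, and $V_j=0$ for $j>m$. Our criterion is
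$$\Delta_l=\max_{j\ge1}\left(\frac{V_j(K)}{2^l\,(j!)^{1/p}}\right)^{1/j}.\tag{2}$$

**Example 1 (Weight Decay)** *By Hadamard's inequality, $V_j(K)^2$ is the largest principal $j\times j$ minor of $FF^\top$.*

**Example 2 (Sparsity Regularization)** *By multilinearity, $V_j(K)$ is the largest absolute $j\times j$ minor of $F$. We also denote it by $V_j(F)$.*

**Example 3 (Regularization Networks)** *Here $V_j(K)^2$ is the largest principal $j\times j$ minor of $FQ^{-1}F^\top$. For Support Vector machines this is the kernel matrix.*

The difference also appears without repeated data. Threshold functions at $m$ distinct points of the line give the triangular matrix of ones, which has $V_j(F)=1$ and $\sigma_j\asymp m/j$ for $j\le m$. For $p=1$ and $3\le l\le m$ we get $\Delta_l\asymp1/l$, whereas the bound (1) is at least $cm/l^2$.

## 4 GAUSSIAN MEASURE AND VOLUME

We first collect the known results that will be used. Let $\gamma_H$ be the standard Gaussian measure on a Euclidean space $H$.

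**Proposition 1 (Šidák and Khatri; see [20, Lemma 5])** *Intersecting a symmetric convex set with a slab $\{x:|\langle u,x\rangle|\le t|u|\}$ multiplies its Gaussian measure by at least $1-e^{-t^2/2}$. In particular, $N$ slabs with $t=2\sqrt{\log(N+8)}$ together cost at most a factor 2.*

**Proposition 2 (Rothvoss [20, Lemma 9])** *There are absolute constants $\delta,\eta\in(0,1)$ such that the following holds for all sufficiently large $N$. Let $H\subset\mathbb R^N$ be a subspace of codimension at most $\delta N$. If $A\subset H$ is closed, symmetric and convex with $\gamma_H(A)\ge e^{-\delta N}$, then some $\chi\in A\cap[-1,1]^N$ has at least $\eta N$ coordinates equal to $-1$.*

The cited lemma gives coordinates $\pm1$. Our form follows by changing the sign of $\chi$ if necessary.

**Proposition 3 (Artstein, Milman and Szarek [3])** *If $G$ is a matrix and $N$ cubes of radius $\epsilon$ cover $GB_2$, then $N^C$ Euclidean balls of radius $C\epsilon$ cover $G^\top B_1$.*

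**Proposition 4 (Schütt [22])** *For $j\ge l\ge1$ and $p\in\{1,2\}$, one has $e_l(B_p^j)\ge c\min\{1,l^{-1}\log(2+j/l)\}^{1/p}$.*

We also need two standard packing estimates. First, for a matrix $G$ and $k>0$,
$$\mathcal N(GB_2,2t/\sqrt k)\le\frac{e^{k/2}}{\gamma\{x:\|Gx\|_\infty\le t\}}.\tag{3}$$
Indeed, translating a symmetric set by a point of $\sqrt kB_2$ reduces its measure by at most a factor $e^{k/2}$. A maximal disjoint family of such translates gives (3). This is the usual proof of the dual Sudakov inequality [10].

Second, for compact convex $A\subset\mathbb R^r$,
$$\mathcal N(A,2\rho)\le\frac{\operatorname{vol}(A+\rho B_\infty^r)}{(2\rho)^r}=\sum_{I\subset\{1,\dots,r\}}\frac{\operatorname{vol}(A_I)}{(2\rho)^{|I|}}.\tag{4}$$
The identity follows by adding one coordinate segment at a time. The empty set contributes 1.

Finally, Santaló's inequality states that a symmetric convex body in $\mathbb R^j$ and its polar have volume product at most $\operatorname{vol}(B_2^j)^2$. Applying it to the cube, and using Stirling's formula, gives
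$$2^j/\sqrt{j!}\le\operatorname{vol}(B_2^j)\le C^j/\sqrt{j!}.\tag{5}$$

The next two lemmas adapt maximal volume elimination [7] and the volume estimates of [5].

**Lemma 1 (Elimination)** *Let $Y$ and $I$ attain $V_r(A)>0$. Put $U=YY_I^{-1}$ and $\Pi y=y-Uy_I$, with $\Pi=\mathrm{id}$ if $r=0$. Then $U_I$ is the identity, the $r\times r$ minors of $U$ are at most 1 in modulus, and*
$$V_j(\Pi A)\le V_{r+j}(A)/V_r(A).$$

**Proof** The claims about $U$ follow from its definition and the maximality of $|\det Y_I|$. Let $Z$ have $j$ columns in $A$, and let $|I'|=j$. If $I'$ meets $I$, then $(\Pi Z)_{I'}$ has a zero row. Otherwise it is the Schur complement of $Y_I$ in $[Y,Z]_{I\cup I'}$. ∎

**Lemma 2 (Volumes)** *Let $w_1,\dots,w_N$ span $\mathbb R^j$. Put $V=V_j(\{w_i\})$ and $t=2\sqrt{\log(N+8)}$. Let $P$ be the set of $y$ with $|\langle w_i,y\rangle|\le t$ for all $i$, and $|\langle w_i,y\rangle|\le1$ for $j$ prescribed indices $i$. Then*
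$$\operatorname{vol}P\ge c^j/V,\qquad\operatorname{vol}\operatorname{conv}\{\pm w_i\}\le(Ct)^jV/j!.$$

**Proof** By the Kiefer–Wolfowitz theorem [9], there is a probability vector $\pi$ such that $G=j\sum_i\pi_iw_iw_i^\top$ is invertible and $w_i^\top G^{-1}w_i\le1$ for all $i$. Cauchy–Binet gives $\det G\le j^jV^2/j!\le e^jV^2$.

A centred Gaussian vector with covariance $G^{-1}$ therefore has density at most $e^{j/2}V$. By Proposition 1 it lies in $P$ with probability at least $c^j$, which proves the first bound. The polar of $\operatorname{conv}\{\pm w_i\}$ contains $P/t$, so Santaló's inequality gives the second. ∎

## 5 MATRICES WITH SMALL MINORS

In this section we cover $FB_1^n$ under the assumption
$$V_j(F)\le1\quad\text{for all }j\le2k,\tag{6}$$
where $1\le k\le m$ is an integer. The plan is to thin out the coefficient vector step by step.

Before each step we subtract a matrix of low rank, so that every row becomes sparse up to a short remainder. The subtracted matrix must come from a small family. We build this family with multiplicative updates and a mistake bound of the kind introduced by Littlestone [12].

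**Lemma 3 (Low Rank Corrections)** *Assume (6) and let $0<h\le k$. There is a family $\mathcal R_h$ of at most $e^{2h}$ matrices with the following properties.*

1. *Each $R\in\mathcal R_h$ has $\operatorname{rank}(F-R)\le h$ and $V_j(R)\le e^j$ for $j\le k$.*
2. *For each nonempty set $J$ of columns there is $R\in\mathcal R_h$ such that every row of $R$, restricted to $J$, is a sum $u+v$ with*
$$|\operatorname{supp}u|\le\frac{2ab|J|}{h\log a},\qquad|v|^2\le\frac{e^4\sqrt a\,|J|}{h}.$$

**Proof** We first attach a matrix $R(w)$ to each probability vector $w\in\mathbb R^n$. Let $W=\operatorname{diag}(w)$, and let $A$ consist of the columns of $F$ together with the ellipsoid $\sqrt h\,FW^{1/2}B_2^n$.

We claim that $V_j(A)\le e^{h/2}$ for $j\le2k$. Consider a determinant in which $q$ columns come from the ellipsoid. Write these as $\sqrt h\,FW^{1/2}Z$, where the columns of $Z$ have norm at most 1. Expanding in them and using (6), we bound the modulus of the determinant by
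$$h^{q/2}\sum_{|S|=q}|\det Z_S|\prod_{s\in S}\sqrt{w_s}\ \le\ \left(\frac{h^q\det Z^\top Z}{q!}\right)^{1/2}\le e^{h/2}.$$
The first inequality uses Cauchy–Schwarz, Cauchy–Binet and $\sum_S\prod_{s\in S}w_s\le1/q!$.

Choose $r\in\{0,\dots,2k\}$ maximizing $e^{-r}V_r(A)$. The maximum is at least 1, so $r\le h/2$. Lemma 1 then gives $V_j(\Pi A)\le e^j$ for $j\le k$. Fix one such $\Pi$ for each $w$ and set $R(w)=\Pi F$. This matrix has property 1. The bound $V_1(\Pi A)\le e$, applied to the ellipsoid, gives
$$\sum_jw_jR(w)_{ij}^2\le e^2/h\quad\text{for every }i.\tag{7}$$

Now define
$$\lambda=e^2\sqrt a,\qquad\mu=\frac{ab}{h\log\lambda},\qquad\tau^2=\frac{e^2\lambda}{h\mu},\qquad\phi_{ij}=\min\{1,R(w)_{ij}^2/\tau^2\}.$$
Given $J$, start with $w$ uniform. While some row $i$ has $\sum_{j\in J}\phi_{ij}>\mu|J|$, multiply every $w_j$, $1\le j\le n$, by $\lambda^{\phi_{ij}}$. Then normalize $w$ and recompute $\phi$.

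By convexity and (7), the normalizing sum is at most $1+\lambda\sum_jw_j\phi_{ij}\le e^\mu$. Each update therefore increases the mean of $\log w_j$ over $J$ by at least
$$\mu\log\lambda-\mu\ge\tfrac12\mu\log\lambda=ab/(2h).$$
This mean starts above $-a$ and is never positive, so there are at most $2h/b$ updates.

The final $w$ is determined by the sequence of rows used. As $J$ varies, it thus takes at most $(m+1)^{2h/b}\le e^{2h}$ values. Let $\mathcal R_h$ consist of the corresponding matrices $R(w)$.

At termination, each row has at most $\mu|J|$ entries in $J$ of modulus above $\tau$. Its other entries in $J$ have squared norm at most $\tau^2\mu|J|$. This gives property 2. ∎

A Gaussian union bound over the rows would cost a factor $\sqrt b$. The next lemma replaces it by $\sqrt d$ for $d$-sparse vectors. These vectors may be long, provided they lie near a common subspace of small dimension. The proof applies penalized subset selection, as in Mallows' $C_p$, to pure noise.

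**Lemma 4 (Colouring)** *Let $N$ exceed a suitable absolute constant, and let $E\subset\mathbb R^N$ be a subspace of dimension at most $\delta N/2$. For $i\le m$ let $z_i=u_i+v_i$, where*
$$\operatorname{dist}(z_i,E)\le\rho,\qquad|\operatorname{supp}u_i|\le d,\qquad\operatorname{dist}(v_i,E)\le\nu,$$
*and distances are Euclidean. Then some $\chi\in E^\perp\cap[-1,1]^N$ has at least $\eta N$ coordinates equal to $-1$ and satisfies*
$$\max_i|\langle z_i,\chi\rangle|\le C(\rho\sqrt d+\nu\sqrt b).$$

**Proof** If $\nu>\rho$, replace $(u_i,v_i,\nu)$ by $(0,z_i,\rho)$. We may therefore assume $\operatorname{dist}(u_i,E)\le2\rho$.

For a set $S$ of coordinates, let $P_S$ be the orthogonal projection onto $E+\mathbb R^S$, and let $H_S$ be its kernel. Fix an absolute constant $\kappa\ge4/\delta$ so large that at most $e^{\delta N/2}$ sets $S$ have $|S|\le2N/\kappa$.

Given $g\in\mathbb R^N$, choose $S$ maximizing $|P_Sg|^2-\kappa|S|$. Comparison with the empty set gives $|S|\le|g|^2/\kappa$. Comparison with $T=S\cup\operatorname{supp}u_i$ gives $|(P_T-P_S)g|^2\le\kappa d$. Since $P_Tu_i=u_i$,
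$$|\langle u_i,g-P_Sg\rangle|=|\langle u_i-P_Su_i,(P_T-P_S)g\rangle|\le2\rho\sqrt{\kappa d}.$$
Thus $g-P_Sg$ lies in
$$A_S=\{x\in H_S:\max_i|\langle u_i,x\rangle|\le2\rho\sqrt{\kappa d}\}.$$

Take $g$ standard Gaussian. Then $|g|^2\le2N$ with probability at least $1/2$, and for each fixed $S$ the vector $g-P_Sg$ has law $\gamma_{H_S}$. A union bound yields
$$\sum_{|S|\le2N/\kappa}\gamma_{H_S}(A_S)\ge\tfrac12.$$
Some term is therefore at least $\frac12e^{-\delta N/2}$, and its subspace $H_S$ has codimension at most $\delta N$.

Intersect this $A_S$ with the slabs $|\langle v_i,x\rangle|\le2\nu\sqrt b$. The projection of $v_i$ onto $H_S$ has norm at most $\nu$. By Proposition 1 the remaining measure is at least $\frac14e^{-\delta N/2}\ge e^{-\delta N}$, and Proposition 2 supplies $\chi$. ∎

**Proposition 5** *Under (6), $\mathcal N(FB_1^n,CL_1/k)\le e^{Ck}$.*

**Proof** Write $K=FB_1^n$ and $\epsilon_k=C_0L_1/k$, with $C_0$ a large absolute constant. The main task is to prove the following claim.

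> There are at most $e^{Ck}$ subspaces, each of dimension at most $Ck$, such that every point of $K$ is within $\ell_\infty$ distance $\epsilon_k$ of one of them.

Put $t=k/a$. Suppose first that $t$ is below a large absolute constant. If $b\ge\frac12\log a$, then $L_1\ge a/\sqrt2\ge ck$. Otherwise $k\le m\le\sqrt a\le L_1$. Since $K\subset B_\infty^m$, the zero subspace suffices in both cases. So assume that $t$ is large.

*One thinning step.* Let $x\in B_1^n$ have $s>t$ nonzero coordinates. Let $J$ index the $N=\lceil s/2\rceil$ smallest of them in modulus, so that $|x_j|\le2/s$ on $J$. If $s>k$, put $R=F$. If $s\le k$, put $h_s=k\sqrt{t/s}$ and take the matrix $R\in\mathcal R_{h_s}$ that Lemma 3 provides for $J$.

Let $q=\min\{k,\lfloor\delta N/2\rfloor\}\ge1$. Among the rows of $R$ restricted to $J$, choose $q$ in succession, each as far as possible from the span of its predecessors. These distances do not increase. The product of their squares is a Gram determinant, which by Cauchy–Binet is at most $\binom Nqe^{2q}$. Hence all the restricted rows lie within
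$$\rho=(e^3N/q)^{1/2}\le C\sqrt{\max\{1,s/k\}}$$
of the span of the first $q-1$ chosen rows.

Apply the diagonal map with entries $sx_j/2$, $j\in J$, to the rows and to this span. The map is a contraction and does not enlarge supports. Adjoin the vector $(|x_j|)_{j\in J}$ to the image of the span, and call the resulting subspace $E$. Now apply Lemma 4. For $s>k$ use $u_i=0$, $d=0$ and $\nu=\rho$. For $s\le k$ use the splitting of Lemma 3.

Set $x'_j=x_j(1+\chi_j)$ on $J$ and $x'_j=x_j$ elsewhere. Since $\chi\perp E$, we have $\|x'\|_1=\|x\|_1$. The support of $x'$ has size at most $(1-\eta/2)s$. For $s>k$,
$$\|R(x-x')\|_\infty\le C\sqrt{b/(sk)}.\tag{8}$$
For $s\le k$,
$$\|R(x-x')\|_\infty\le\frac Cs\left(\sqrt{\frac{abs}{h_s\log a}}+\sqrt{\frac{\sqrt a\,bs}{h_s}}\right)\le C\,\frac{L_1}{k}\left(\frac ts\right)^{1/4}.\tag{9}$$
Here we used $\sqrt a\le Ca/\log a$ and $sh_s=(k^2/a)\sqrt{s/t}$.

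*Iteration.* Repeat the step until at most $t$ coordinates remain. The support sizes decrease geometrically. So the errors (8) and (9) sum to at most $\epsilon_k$, and $\sum h_s\le Ck$. Up to this error, $Fx$ lies in the span of at most $t$ columns of $F$ and the ranges of the matrices $F-R$ that were used. That span has dimension at most $Ck$.

There are at most $(n+1)^t\le e^k$ choices of the columns. There are at most $2^k$ choices for the set of sizes $s\le k$ that occur. Given that set, there are at most $e^{2\sum h_s}\le e^{Ck}$ choices of the matrices. This proves the claim.

*From subspaces to cubes.* For $k\ge2$ let $k'=\lfloor k/2\rfloor$, so that $\epsilon_{k'}\le3\epsilon_k$. Fix a cube of radius $3\epsilon_{k'}$ and a subspace $H$ from the claim. The points of $H$ within $\epsilon_k$ of the cube form a set of diameter at most $20\epsilon_k$. This set has a $2\epsilon_k$-net of size at most $21^{\dim H}$. Consequently
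$$\mathcal N(K,3\epsilon_k)\le e^{Ck}\,\mathcal N(K,3\epsilon_{k'}).$$
Assumption (6) also holds for $k'$, and $\mathcal N(K,3\epsilon_1)=1$. Iterating this inequality finishes the proof. ∎

## 6 THE MAIN RESULT

From here on, no assumption is made on the minors.

**Theorem 1** *There is an absolute constant $C$ such that the following holds for every real $m\times n$ design matrix and every integer $l\ge0$, with $\Delta_l$ given by (2).*

1. *For weight decay and regularization networks (Examples 1 and 3),*
$$\Delta_l\le e_l(K)\le C\sqrt{\log(m+8)}\;\Delta_l.$$
2. *For sparsity regularization (Example 2),*
$$\Delta_l\le e_l(K)\le C\,\log(n+8)\sqrt{\frac{\log(m+8)}{\log\log(n+8)}}\;\Delta_l.$$

**Proof** We treat $K=FB_p^n$ for both values of $p$ at once. Assume $F\ne0$ and write $V_j=V_j(K)$. Put $\beta=1$ if $p=2$ and $\beta=\sqrt a$ if $p=1$. For $1\le j\le m$,
$$\frac{2^jV_j}{(j!)^{1/p}}\le\max_{|I|=j}\operatorname{vol}(K_I)\le\frac{(C\beta)^jV_j}{(j!)^{1/p}}.\tag{10}$$
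For $p=2$ this follows from (5), since $K_I$ is an ellipsoid. For $p=1$ the left side is the volume of an inscribed cross-polytope, and the right side comes from Lemma 2.

Since $\operatorname{vol}(K_I)\le(2\epsilon)^j\mathcal N(K,\epsilon)$, the lower bounds follow.

For the upper bounds let $\epsilon=D\Delta_l$, with a constant $D$ to be fixed at the end. Choose $r\ge0$ attaining
$$M=\max_{j\ge0}\frac{V_j}{(j!)^{1/p}\epsilon^j}\ge1.$$
If $r=0$, then $V_1\le\epsilon$ and one cube of radius $\epsilon$ covers $K$. Otherwise $1\le r\le m$, and (2) gives
$$M\le2^lD^{-r}.\tag{11}$$
Lemma 1, applied to $K$, gives $K\subset UK_I+\Pi K$. We cover the two summands separately.

*The low rank part.* By (4), (10) and the definition of $M$, the set $K_I$ is covered by $C^rM$ cubes of radius $2\beta\epsilon$. Apply Lemma 2 to the rows of $U$, prescribing those in $I$. This gives a symmetric convex set $P\subset B_\infty^r$ with
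$$\operatorname{vol}P\ge c^r,\qquad UP\subset2\sqrt b\,B_\infty^m.$$
By volume comparison, $C^r$ translates of $2P$ cover $B_\infty^r$. Since $\beta\sqrt b\le L_p$, we obtain
$$\mathcal N(UK_I,8L_p\epsilon)\le C^rM.\tag{12}$$

*The remainder.* Lemma 1 and the choice of $r$ give
$$V_j(\Pi K)\le\epsilon^j\left(\frac{(r+j)!}{r!}\right)^{1/p}\le\bigl(\epsilon(r+j)^{1/p}\bigr)^j.$$
If $p=2$, the case $j=1$ says that the rows of $\Pi F$ have norm at most $\epsilon\sqrt{2r}$. We then use Proposition 1 and (3) with $k=r$ and $t=2\epsilon\sqrt{2rb}$. If $p=1$, the matrix $\Pi F/(3r\epsilon)$ satisfies (6) with $k=r$, and we use Proposition 5. In either case
$$\mathcal N(\Pi K,CL_p\epsilon)\le C^r.\tag{13}$$

Together, (11)–(13) give $\mathcal N(K,CL_p\epsilon)\le2^l(C_1/D)^r$, where $C_1$ does not depend on $D$. Take $D=C_1$. ∎

For $p=1$ the quantity $\Delta_l$ is unchanged when $F$ is transposed. Theorem 1 therefore implies
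$$e_l(FB_1^n)\le CL_1\,e_l(F^\top B_1^m),$$
a duality inequality with the same index on both sides. E. Milman's inequality [15] applies to all symmetric convex bodies but loses logarithms in the index. A recent preprint [17] disproves dimension-free duality, already for coverings by cubes.

## 7 OPTIMALITY

Neither factor in Theorem 1 can be lowered. In particular, the iterated logarithm is part of the true answer.

**Theorem 2** *Let $n$ be sufficiently large, $n\le m\le e^{\sqrt n}$ and $p\in\{1,2\}$. There are an $m\times n$ matrix and an index $l$ with $e_l(K)\ge cL_p\Delta_l>0$.*

**Proof** *The case $p=2$.* Let $d=\lfloor\log_2m\rfloor$ and $l=\lfloor d/8\rfloor$. Take as rows all vectors of $\{\pm d^{-1/2}\}^d$, and pad the matrix with zeros. Hadamard's inequality gives $V_j\le1$, so
$$\Delta_l\le\max_j2^{-l/j}\sqrt{e/j}\le C/\sqrt l.$$
Greedy selection and Hoeffding's inequality give at least $e^{d/8}>2^l$ vectors in $\{\pm d^{-1/2}\}^d$ with pairwise Hamming distances above $d/4$. Their images are more than $1/2$ apart. Thus $e_l(K)\ge1/4\ge cL_2\Delta_l$.

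*The case $p=1$.* Put
$$d=\left\lfloor\frac{\log m}{6\log a}\right\rfloor,\qquad k=\lceil ad\rceil,\qquad l=\lfloor ad/5\rfloor.$$
Then $1\le d\le\sqrt n$. Let the entries of $F$ be independent, equal to 1 with probability $a^{-2}$ and to 0 otherwise. With positive probability both of the following hold.

1. For any two disjoint sets of at most $d$ columns each, some row equals 1 on the first and 0 on the second.
2. For $j\le k$, every $j\times j$ submatrix contains at most $100dj$ ones.

For the first property, a given row succeeds with probability at least $a^{-3d}\ge m^{-1/2}$. The failure probability is thus at most $(n+1)^{2d}e^{-\sqrt m}=o(1)$. For the second, it is at most
$$\sum_{j\le k}m^{2j}\left(\frac{ej}{100da^2}\right)^{100dj}\le\sum_{j\ge1}m^{2j}a^{-100dj}\le\sum_{j\ge1}m^{-6j}=o(1).$$

Fix such an $F$. For $j>k$, averaging shows that a $j\times j$ submatrix has at most $100dj^2/k$ ones. Hadamard's inequality and the inequality of the means give $V_j^{1/j}\le10\sqrt{d\max\{1,j/k\}}$ for all $j$. Hence
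$$\Delta_l\le\max_j2^{-l/j}\,\frac ej\,V_j^{1/j}\le\frac{C\sqrt d}{l}\le\frac C{L_1}.$$

A random $d$-set of columns meets a fixed one in at least $d/2$ elements with probability at most $2^d(d/n)^{d/2}$. Greedy selection therefore gives at least $(\sqrt n/4)^{d/2}>2^l$ sets $J$ of size $d$ with pairwise intersections below $d/2$. By property 1, the points $F\mathbf 1_J/d\in K$ are more than $1/2$ apart. Again $e_l(K)\ge1/4$. ∎

Padding with zero columns extends Theorem 2 to $m\le n\le m^\theta$ for any fixed $\theta$, with $c$ depending on $\theta$.

For particular matrices, (1) may still be smaller than the upper bound of Theorem 1 by logarithmic factors. Our last result shows that, among all matrices with a given spectrum, the diagonal one has the largest entropy numbers up to a constant.

**Theorem 3** *For every matrix $F$, every $l\ge0$ and $p\in\{1,2\}$,*
$$e_l(FB_p^n)\le C\,e_l(\Sigma B_p).$$

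Both sides refer to coverings by cubes. Since $\Sigma$ is itself a design matrix, this is the best spectral bound up to the constant. Applying (1) to $\Sigma$ recovers (1) for $F$, with both $m$ and $n$ replaced by the rank.

**Proof** We begin with two facts about a matrix $G$ and an integer $k\ge1$.

(A) *If $\sigma_j(G)^2\le1/\log(2+j/k)$ for all $j$, then $e^{Ck}$ cubes of radius $C/\sqrt k$ cover $GB_2$, and $e^{Ck}$ Euclidean balls of radius $C/\sqrt k$ cover $G^\top B_1$.*

Order the rows $g_i$ by decreasing norm. The eigenvalues of $GG^\top$ majorize its diagonal, so
$$|g_i|^2\le\frac1i\sum_{j\le i}\frac1{\log(2+j/k)}\le\frac1i\sum_{j\le i}\frac{1+\log_2(i/j)}{\log(2+i/k)}\le\frac3{\log(2+i/k)}.$$
Proposition 1 gives $\gamma\{x:\|Gx\|_\infty\le4\}\ge\prod_i(1-(2+i/k)^{-2})\ge e^{-k}$. Now apply (3) and Proposition 3.

(B) *If $\sigma_j(G)\le\psi_k(j):=\max\{1,k/\log(2+j/k)\}^{1/p}$ for all $j$, then $\mathcal N(GB_p,C)\le2^{k-1}$.*

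Discarding the singular values that are at most 1 causes an error of at most 1. Write what remains as a singular value decomposition $WSZ^\top$. For $p=2$, apply (A) to $WSZ^\top/\sqrt k$. For $p=1$, apply it to $WS^{1/2}/\sqrt k$ and $ZS^{1/2}/\sqrt k$, and compose the covers. In both cases $\mathcal N(GB_p,C)\le e^{C_2k}$.

To reduce the number of cubes, let $k'=\lfloor(k-1)/(2C_2)\rfloor$. If $k'\ge1$, then $\psi_k\le C\psi_{k'}$, and we use the bound just proved for $G/C$ and $k'$. If $k'=0$, then $\sigma_1(G)\le C$ and one cube suffices. This proves (B).

Now let $\epsilon>e_l(\Sigma B_p)$, and let $D\ge1$ be a constant to be fixed. Choose $r\ge0$ maximizing
$$M=\frac{\sigma_1\cdots\sigma_r}{(r!)^{1/p}(D\epsilon)^r}.$$
Split the singular value decomposition after the $r$th term as $F=F'+F''$, with diagonal parts $\Sigma'$ and $\Sigma''$. Define $k\ge1$ by $2^{k-1}\le\mathcal N(\Sigma''B_p,4\epsilon)<2^k$.

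The set $\Sigma B_p$ contains $\frac12(\Sigma'B_p\times\Sigma''B_p)$. Take a maximal set with pairwise distances above $4\epsilon$ in each factor, and estimate the size of the first by volume. This gives
$$M(D/4)^r\,2^{k-1}\le2^l.\tag{14}$$

Next we cover $F''B_p^n$. Maximality of $r$ gives $\sigma_1(F'')\le D\epsilon(r+1)^{1/p}$. For $j\ge k+r$, Proposition 4 and the inclusion $\sigma_j(F'')B_p^j\subset\Sigma''B_p$ give $\sigma_j(F'')\le C\epsilon\psi_{k+r}(j)$. Thus $\sigma_j(F'')\le CD\epsilon\psi_{k+r}(j)$ for all $j$, and (B) yields
$$\mathcal N(F''B_p^n,CD\epsilon)\le2^{k+r-1}.$$

If $r\ge1$, write $F'=W\Sigma'Z^\top$ and compose three covers.

- The set $Z^\top B_p^n$ is covered by $C^r$ translates of $Cr^{1/2-1/p}B_2^r\subset CB_p^r$. This is trivial for $p=2$ and follows from (A) for $p=1$.
- The set $\Sigma'B_p^r$ is covered by $C^rM$ cubes of radius $2D\epsilon$. This follows from (4), since its $j$-dimensional coordinate projections have volume at most $C^j\sigma_1\cdots\sigma_j/(j!)^{1/p}$.
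- The set $WB_\infty^r\subset\sqrt r\,WB_2^r$ is covered by $C^r$ cubes of radius $C$, by (A).

Altogether $\mathcal N(FB_p^n,CD\epsilon)\le C_3^rM2^{k-1}$, where $C_3$ does not depend on $D$. For $D=4C_3$ this is at most $2^l$, by (14). ∎

## 8 ERROR BOUNDS

Error bounds are usually expressed through the logarithm of a covering number, so we restate the main result in that form. Let
$$\Gamma(\epsilon)=\max_{j\ge0}\log_2\frac{V_j(K)}{(j!)^{1/p}\epsilon^j}.$$
Then $\Delta_l\le\epsilon$ exactly when $\Gamma(\epsilon)\le l$. Inequality (10) and Theorem 1 give the following.

**Corollary 1** *For every $\epsilon>0$,*
$$\Gamma(\epsilon)\le\log_2\mathcal N(K,\epsilon)\le\bigl\lceil\Gamma(c\epsilon/L_p)\bigr\rceil.$$

The margin bound of [23, Theorem 1] depends on the model through the first index at which the entropy numbers fall below a fixed fraction of the margin. Corollary 1 bounds this index from both sides. Even exact knowledge of the entropy numbers would improve on $\Gamma$ by no more than a rescaling of the margin by $CL_p$.

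## 9 DISCUSSION

The largest minors of the design matrix describe the capacity of all three regularizers on each individual sample, up to logarithmic factors whose order is exact in the range of Theorem 2. Repeated observations leave the criterion unchanged. For weight decay, regularization networks and Support Vector machines it can also be computed. Nikolov's polynomial time algorithm [16] approximates the largest principal $j\times j$ minor of a positive semidefinite matrix within a factor $C^j$, and hence approximates $\Delta_l$ within a constant.

For sparsity regularization we give no efficient algorithm for $\Delta_l$. We also do not claim that $L_1$ is optimal when $n$ is superpolynomial in $m$. Finally, the absolute constants have not been optimized, and numerical use of the bounds would require better ones.
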